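# A Short Proof of the 5α Bound for Three-Dimensional Co-Clustering

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Related Work
3. Contribution of this Note
4. Other distance measures for Co-Clustering

## 1 Introduction

Clustering summarizes a collection of objects by dividing it into a few groups and replacing each group with one center. Data often has several kinds of index, and we may want to group all of them. Take a table of sales indexed by product, shop and week. A good summary groups the products, the shops and the weeks so that one number describes each combination of three groups.

The obvious method is to cluster each kind of index separately. Praveen Kumar and Gurjar [KG08, Theorem 5] showed that this loses little. For a real three-dimensional array and any $\ell_p$ norm with $p\ge 1$, three $\alpha$-approximate clusterings combine into a $5\alpha$-approximate co-clustering.

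We prove their theorem, for the same algorithm and with the same constant, from one identity:

$$A-PQZ=(A-X)+P(X-Y)+PQ(Y-Z).$$

Here $A$ is the data, $X,Y,Z$ are its three one-sided approximations, and $P,Q$ average over clusters. The three terms contribute $\alpha$, $2\alpha$ and $2\alpha$. The complete proof is in Section 3.2. It needs only the triangle inequality and the convexity of $|x|^p$.

### 1.1 Co-Clustering

Fix $1\le p<\infty$ and write $\|F\|=\big(\sum_{i,j,k}|f_{ijk}|^p\big)^{1/p}$. The input is an array $A\in\mathbb R^{m\times n\times o}$ and positive integers $k_1,k_2,k_3$. A *co-clustering* consists of partitions $\mathcal I,\mathcal J,\mathcal K$ of the three index sets into at most $k_1,k_2,k_3$ clusters respectively. Its *blocks* are the sets $I\times J\times K$ with $I\in\mathcal I$, $J\in\mathcal J$, $K\in\mathcal K$. Its cost is

$$\operatorname{cost}(\mathcal I,\mathcal J,\mathcal K)=\min\{\|A-F\| : F\text{ is constant on every block}\}.$$

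Let $\mathrm{OPT}$ be the least cost of a co-clustering.

Call an array $F$ *$\mathcal I$-constant* if $f_{ijk}=f_{i'jk}$ whenever $i$ and $i'$ lie in the same cluster of $\mathcal I$. The *one-sided problem* in the first dimension asks for a partition $\mathcal I$ into at most $k_1$ clusters that minimizes

$$\min\{\|A-F\| : F\text{ is }\mathcal I\text{-constant}\}.$$

This is the $k$-means$_p$ problem for the $m$ slices $A_{i\star\star}$, viewed as vectors. The slices of $F$ are the cluster centers. The definitions for the other two dimensions are analogous. As in [KG08], approximation factors refer to the norm, not to its $p$-th power.

## 2 Related Work

For matrices, separate clustering of rows and columns was analyzed by Puolamäki, Hanhijärvi and Garriga [PHG08] and by Anagnostopoulos, Dasgupta and Kumar [ADK08]. The first paper treats $\ell_2$, and $\ell_1$ for 0–1 matrices. The second treats every $\ell_p$ norm.

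**Theorem 1** ([ADK08]). *For a real matrix, $\alpha$-approximate $k$-means$_p$ clusterings of the rows and of the columns form a $3\alpha$-approximate co-clustering.*

The report [KG08] extends this to three dimensions. Jegelka, Sra and Banerjee allow any number of dimensions, and their results include the following.

**Theorem 2** ([JSB09, Theorem 3.1]). *Suppose the cost is the sum of the distances, in some metric, from the entries to their centers. Then $\alpha$-approximate one-sided clusterings of a $d$-dimensional array form a $2d\alpha$-approximate co-clustering.*

We use neither theorem. Their proofs, and the proof in [KG08], rest on a merging step that turns two approximations with errors $e,e'$ into a joint one with error at most $2e+e'$. The step sets up a new minimization in each block, which fits a center to the centers of the first approximation. It compares that minimizer with the centers of the second approximation, slice by slice. It then sums over the slices and applies the triangle inequality twice.

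Three dimensions require two such steps. The report [KG08] writes out one, in a proof with nine families of minimizers, and refers to the method of [ADK08] for the other. The shortest earlier argument we know is [JSB09, Section 3.3], which repeats the step recursively. Repetition gives the factor $(2d-1)\alpha$, so we claim no novelty for that constant.

The ingredients of our proof are familiar.

- The comparison of the one-sided optima with $\mathrm{OPT}$ appears in all four papers above.
- Averaging projections are used for $p=2$ in [ADK08, JSB09].
- Telescoping a product of projections is standard in the error analysis of the higher-order singular value decomposition; see [Hac19, Chapter 10].
- That averaging contracts $\ell_p$ is Jensen's inequality. That a bounded projection gives a nearly best approximation is Lebesgue's lemma.

In [JSB09] the projections are set aside in the metric case because optimal centers are no longer means. Our observation is that, for $\ell_p$ norms, the centers need not be means. It is enough that averaging fixes the one-sided approximation and does not increase the norm. This removes the merging step, its auxiliary minimization, the intermediate two-sided problem and the recursion.

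## 3 Contribution of this Note

### 3.1 Three-dimensional Co-Clustering

With its subroutine calls expanded, the algorithm of [KG08] is as follows.

**Algorithm 1** `Co-Cluster3`$(A,k_1,k_2,k_3)$

**Require:** An array $A\in\mathbb R^{m\times n\times o}$ and an $\alpha$-approximation algorithm for $k$-means$_p$.

**Ensure:** A co-clustering $(\hat{\mathcal I},\hat{\mathcal J},\hat{\mathcal K})$ of $A$.

1. Run the given algorithm on the slices $A_{i\star\star}$ with $k_1$ clusters to get $\hat{\mathcal I}$.
2. Run it on the slices $A_{\star j\star}$ with $k_2$ clusters to get $\hat{\mathcal J}$.
3. Run it on the slices $A_{\star\star k}$ with $k_3$ clusters to get $\hat{\mathcal K}$.
4. **return** $(\hat{\mathcal I},\hat{\mathcal J},\hat{\mathcal K})$.

### 3.2 Proof of the guarantee for `Co-Cluster3`

**Theorem 3** (Theorem 5 of [KG08]). *Let $1\le p<\infty$. For every real array $A$, the output of Algorithm 1 has cost at most $5\alpha\,\mathrm{OPT}$.*

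*Proof.* Let $X$, $Y$, $Z$ be nearest to $A$ among the $\hat{\mathcal I}$-constant, $\hat{\mathcal J}$-constant and $\hat{\mathcal K}$-constant arrays respectively. An array attaining $\mathrm{OPT}$ is feasible for all three one-sided problems. Hence $X$, $Y$ and $Z$ lie within $\alpha\,\mathrm{OPT}$ of $A$, and so within $2\alpha\,\mathrm{OPT}$ of each other.

Let $P$ and $Q$ be the linear maps that average over clusters in the first and second dimension:

$$(PF)_{ijk}=\frac1{|I|}\sum_{i'\in I}f_{i'jk}\quad(i\in I\in\hat{\mathcal I}),\qquad (QF)_{ijk}=\frac1{|J|}\sum_{j'\in J}f_{ij'k}\quad(j\in J\in\hat{\mathcal J}).$$

Neither map increases the norm. Indeed, by convexity, replacing numbers $u_1,\dots,u_s$ by $s$ copies of their mean does not increase $\sum_r|u_r|^p$.

The array $PQZ$ is constant on each block $I\times J\times K$. Its entry at $(i,j,k)$ is the mean of $Z$ over $I\times J\times\{k\}$, and this is the same for all $k\in K$. Since $PX=X$ and $QY=Y$,

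$$\begin{aligned}
\operatorname{cost}(\hat{\mathcal I},\hat{\mathcal J},\hat{\mathcal K})\le\|A-PQZ\|
&=\|(A-X)+P(X-Y)+PQ(Y-Z)\|\\
&\le\|A-X\|+\|X-Y\|+\|Y-Z\|\\
&\le(1+2+2)\,\alpha\,\mathrm{OPT}.\qquad\square
\end{aligned}$$

The proof also applies to the maximum norm, which averaging does not increase either. The rest of this note gives two by-products. Theorem 3 does not depend on them.

### 3.3 More dimensions and a smaller constant

The definitions and the algorithm extend to $d$-dimensional arrays, with one clustering per dimension. Regrouping the identity and applying a standard interpolation theorem then improves on the factor $(2d-1)\alpha$ for $1<p<\infty$.

**Theorem 4.** *Let $1\le p<\infty$ and $d\ge2$. For a real $d$-dimensional array, $\alpha$-approximate one-sided clusterings form a co-clustering of cost at most*

$$\Big(1+(d-1)\,2^{|1-2/p|}\Big)\,\alpha\,\mathrm{OPT}.$$

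*In particular, for $d=3$ and $1<p<\infty$ the factor is strictly less than $5\alpha$.*

*Proof.* Let $P_t$ average over the computed clusters of dimension $t$. Let $X_t$ be nearest to $A$ among the arrays that are constant along those clusters. As before, $\|A-X_t\|\le\alpha\,\mathrm{OPT}$, each $P_t$ has norm at most 1, and $P_1\cdots P_{d-1}X_d$ is constant on blocks. Since $(\mathrm{Id}-P_t)X_t=0$, telescoping gives

$$A-P_1\cdots P_{d-1}X_d=\sum_{t=1}^{d-1}P_1\cdots P_{t-1}(\mathrm{Id}-P_t)(A-X_t)+P_1\cdots P_{d-1}(A-X_d).$$

It therefore suffices to show that $\mathrm{Id}-P_t$ has norm at most $2^{|1-2/p|}$ on $\ell_p$. This bound is known (see [SS20], which also gives a sharper one), and we recall its derivation.

The Riesz–Thorin theorem [BL76, Theorem 1.1.1] concerns a linear map on $\mathbb C^N$ with norms at most $M_0$ on $\ell_{p_0}$ and $M_1$ on $\ell_{p_1}$. It says that the norm on $\ell_p$ is at most $M_0^{1-\theta}M_1^\theta$ when $1/p=(1-\theta)/p_0+\theta/p_1$ and $0\le\theta\le1$.

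On $\ell_2$ the map $\mathrm{Id}-P_t$ is an orthogonal projection, so its norm is at most 1. On $\ell_1$ and $\ell_\infty$ its norm is at most 2 by the triangle inequality. Take $p_0=2$ and $\theta=|1-2/p|$, with $p_1=1$ if $p\le2$ and $p_1=\infty$ otherwise. $\square$

We do not claim that this factor is sharp. For $p=2$, orthogonality gives better bounds [ADK08, JSB09].

## 4 Other distance measures for Co-Clustering

The merging step works in any metric space, where means may not exist. Our argument covers this setting too, by the familiar device of replacing the mean of a cluster with a random member.

Let entries and centers lie in a metric space with distance $\rho$. In all definitions, replace $\|F-G\|$ by

$$D(F,G)=\Big(\sum_x\rho(f_x,g_x)^p\Big)^{1/p},$$

where $x$ runs over the positions of the array, and replace minima by infima.

**Theorem 5.** *Let $1\le p<\infty$, and let $A$ be a $d$-dimensional array with entries in a metric space. Suppose that for each dimension $t$ we have a partition and an array of centers $X_t$ that solve the one-sided problem within a factor $\alpha$. Then these partitions form a co-clustering of cost at most $(2d-1)\,\alpha\,\mathrm{OPT}$.*

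*Proof.* As before, $D(A,X_t)\le\alpha\,\mathrm{OPT}$. Choose a representative of every cluster in every dimension, uniformly and independently. Let $R_tF$ be obtained from $F$ by replacing each slice in dimension $t$ with the slice of its representative.

A slice in a cluster of size $s$ is used $s$ times with probability $1/s$, and is otherwise unused. Thus $\mathbb E\,D(R_tF,R_tG)^p=D(F,G)^p$ for fixed arrays $F,G$. By independence, the same holds with $R_1\cdots R_t$ in place of $R_t$.

Put $B_t=R_1\cdots R_{t-1}X_t$. Then $B_1=X_1$, and $B_d$ is constant on blocks. Since $R_tX_t=X_t$, the arrays $B_t$ and $B_{t+1}$ are the images of $X_t$ and $X_{t+1}$ under $R_1\cdots R_t$. The triangle inequality along $A,B_1,\dots,B_d$ and Minkowski's inequality now give

$$\big(\mathbb E\,D(A,B_d)^p\big)^{1/p}\le D(A,X_1)+\sum_{t=1}^{d-1}D(X_t,X_{t+1})\le(2d-1)\,\alpha\,\mathrm{OPT}.$$

So some choice of representatives has $D(A,B_d)\le(2d-1)\,\alpha\,\mathrm{OPT}$. $\square$
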